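# Valiant Projection Operators Characterize Nonpositive Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The valiant projector of Censor and Mansour moves a point toward a convex set by an amount that depends on its distance from the set. Its definition uses only distances and segments, and in Hilbert space it is nonexpansive. We ask in which geodesic spaces this remains true, and show that they are exactly the CAT(0) spaces. Quasi-nonexpansivity of the valiant projectors onto enlargements of segments already forces the CAT(0) inequality, with no assumption of completeness, compactness or convexity of the metric. As an application, a geodesic space $X$ is CAT(0) if and only if the metric projections onto segments of $X\times\mathbb R$ are nonexpansive. This removes all the additional hypotheses from a theorem of Kell.

**Keywords:** Valiant projector; intrepid projector; set-enlargement; Fejér monotonicity; CAT(0) space; metric projection

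**Mathematics Subject Classification:** 47H09, 53C23, 90C25

## 1 Introduction

The convex feasibility problem asks for a common point of finitely many convex sets. Projection methods for it are studied in Hilbert space and also in geodesic spaces [1]. In the latter setting over-relaxation is a difficulty. A geodesic need not extend beyond the projection point, and even when it does, the resulting reflection can fail to be nonexpansive in a CAT(0) space [8].

Set-enlargements avoid this difficulty. If $C$ is the $\beta$-enlargement of a convex set $Z$, then a step that overshoots the boundary of $C$ can be made along the segment leading to $Z$. Following a strategy of Goffin [10], steps of this kind were used for hyperslabs by Herman [11] and Censor [5], and for general convex sets by Bauschke, Iorio and Koch [2]. Censor and Mansour [6] introduced the *valiant projector* and proved that it is nonexpansive in Hilbert space. They also defined the *geometric intrepid projector*, whose properties they left for later study.

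Their proof compares points on the boundaries of nested enlargements, so it is natural to ask how much Hilbert geometry the result needs. We show that **a geodesic space is CAT(0) if and only if its valiant projectors are nonexpansive, and also if and only if they are quasi-nonexpansive** (Theorem 5.1). Thus the CAT(0) spaces are precisely those in which the valiant projection method is always Fejér monotone. The same characterization holds for the geometric intrepid projector.

The closest earlier results concern the metric projection. Kakutani [12] and Phelps [18] proved that its nonexpansivity characterizes inner product spaces among normed spaces of dimension at least three. Among Riemannian manifolds, a local version characterizes nonpositive curvature [15]. Among geodesic spaces it does not characterize CAT(0), because of the Radon planes [17]. Kell [13, Theorems 2 and 19] therefore imposed it on $X\times\mathbb R$. He concluded that $X$ is CAT(0) under three further assumptions: $X$ is complete, $X$ is Busemann convex, and either $X$ is uniformly $\infty$-convex or its tangent spaces are Busemann convex. By passing through valiant projectors we remove all three (Theorem 5.2).

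Blowing up a space to obtain normed planes is a known technique. It is used in [13], and by Foertsch, Lytchak and Schroeder [9] to show that Busemann convex Ptolemy spaces are CAT(0). See [19] for a recent characterization by the Ptolemy inequality in a product. The usual obstacle is that blow-ups can acquire new geodesics. Our main step is to show that quasi-nonexpansivity of valiant projectors prevents this.

Section 2 collects definitions and quoted results. Section 3 introduces the operators and the idea of the proof. Section 4 contains the main work, and Section 5 gives the characterizations, their applications and two limiting examples. Section 6 concludes.

## 2 Preliminaries

Let $(X,d)$ be a metric space. A *geodesic* is an isometric embedding of a compact interval in $X$, and its image is a *geodesic segment*. The product $X\times\mathbb R$ carries the metric $\big(d(x,y)^2+(h-h')^2\big)^{1/2}$.

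**Definition 2.1.** A *space with segments* is a metric space in which a geodesic segment $[x,y]=[y,x]$ has been chosen between any two points, so that $[u,v]\subseteq[x,y]$ whenever $u,v\in[x,y]$. The chosen segments, including single points, are called *segments*. We write $\sigma_\lambda(p,x)$ for the point of $[p,x]$ at distance $\lambda d(p,x)$ from $p$.

This is a consistent reversible bicombing, as in [7]. Uniquely geodesic spaces and normed spaces are examples. We say that *Busemann's inequality* holds if
$$d(\sigma_\lambda(p,x),\sigma_\lambda(p,y))\le\lambda d(x,y)\qquad(p,x,y\in X,\ 0\le\lambda\le1).$$
A uniquely geodesic space in which it holds is *Busemann convex*.

**Definition 2.2.** A nonempty set $Z$ is *admissible* if it contains the segment between any two of its points and every point of $X$ has a nearest point in $Z$. Its distance function is $d_Z$, and its *$\beta$-enlargement* is $Z_{[\beta]}:=\{x\mid d_Z(x)\le\beta\}$.

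Segments are admissible, by compactness.

**Definition 2.3.** A geodesic space is *CAT(0)* if $s\mapsto d(p,c(s))^2-s^2$ is convex for every point $p$ and every geodesic $c$.

**Proposition 2.1** ([1, Chapters 1 and 2], [4, Part II]). *Let $X$ be CAT(0). Then $X$ is Busemann convex, $X\times\mathbb R$ is CAT(0), and metric projections onto admissible sets are single-valued and nonexpansive. For all $p,q,x,y\in X$,*
$$d(p,y)^2+d(x,q)^2\le d(p,q)^2+d(x,y)^2+2d(p,x)d(q,y).\tag{1}$$
*If $Z$ is admissible, $q\in Z$, and $p$ is the point of $Z$ nearest to $x$, then*
$$d(x,q)^2\ge d(x,p)^2+d(p,q)^2.\tag{2}$$
*If $X$ is complete, then every nonempty closed convex set is admissible.*

Fix a nonprincipal ultrafilter $\omega$ on $\mathbb N$. Given points $o^n\in X$ and numbers $h_n>0$, the *ultralimit* of $(X,d/h_n,o^n)$ consists of the sequences $(x^n)$ for which $d(x^n,o^n)/h_n$ is bounded. The distance is $\lim_\omega d(x^n,y^n)/h_n$, and sequences at distance zero are identified [4, I.5].

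**Theorem 2.1** (Kirchheim [14]). *Let $U\subseteq\mathbb R^2$ be open and let $\Sigma:U\to X$ be Lipschitz. For almost every $z\in U$ there is a seminorm $N$ on $\mathbb R^2$, the metric differential at $z$, such that*
$$d(\Sigma(v),\Sigma(w))=N(v-w)+o(|v-z|+|w-z|)\quad\text{as }v,w\to z.\tag{3}$$

## 3 The Folding Property: Intuition and Motivation

Let $X$ be a space with segments and let $Z$ be admissible. For $x\in X$, choose a nearest point $p\in Z$. For $0\le r\le d_Z(x)$, denote by $x_r$ the point of $[p,x]$ at distance $r$ from $p$. Then $p$ is also a nearest point to $x_r$, and $d_Z(x_r)=r$. Conditions involving $x_r$ are always required for every choice of nearest point.

**Definition 3.1.** A *profile* is a 1-Lipschitz function $\varphi:[0,\infty[\,\to[0,\infty[$ with $\varphi(0)=0$. It defines the operator $T_\varphi(x):=x_{\varphi(d_Z(x))}$. Let $\beta>0$ and $C:=Z_{[\beta]}$. The *valiant projector* $V_C$, with parameter $\tau\in\,]0,1[$, and the *geometric intrepid projector* $G_C$ have the profiles that equal $s$ for $s\le\beta$ and, respectively,
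$$s-\tau\left(s-\frac{\beta^2}{s}\right)\qquad\text{and}\qquad\max\{2\beta-s,0\}\qquad\text{for }s>\beta.$$

In Hilbert space these are the operators of [6], with $\tau$ normalized as in Algorithm 5.1 of that paper. Both have fixed point set $C$. Such an operator $T$ is *nonexpansive* (NE) if $d(Tx,Ty)\le d(x,y)$ for all $x,y$. It is *quasi-nonexpansive* (QNE) if this holds whenever $y\in C$.

As $\tau\uparrow1$, the valiant projector folds the exterior of $C$ into $C$ by the inversion $s\mapsto\beta^2/s$. This suggests the following property.

**Definition 3.2.** An admissible set $Z$ has the *folding property* if
$$d(x_r,y)\le d(x,y)\quad\text{whenever}\quad 0\le r\le d_Z(x)\ \text{ and }\ r\,d_Z(x)\ge d_Z(y)^2.\tag{4}$$
A *folding space* is a space with segments in which every one-point set has the folding property.

**Lemma 3.1.** *If all valiant projectors onto enlargements of $Z$ are QNE, or all geometric intrepid projectors onto enlargements of $Z$ are QNE, then $Z$ has the folding property.*

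*Proof.* Put $s:=d_Z(x)$. By continuity we may assume $0<r<s$ in (4). In the first case take $\beta:=\sqrt{rs}$. Then $y\in C$, and $V_C(x)\to x_r$ as $\tau\uparrow1$. In the second case take $\beta:=(r+s)/2\ge\sqrt{rs}$. Then $y\in C$ and $G_C(x)=x_r$. ∎

Inequality (4) lets the point that is farther from $Z$ jump past the level of the other point without increasing their distance. The second point can then jump past the first, and so on. In this way an estimate between two nearby points travels along two long segments with no accumulated error. All of our converse arguments rest on this observation.

**Lemma 3.2.** *Let $Z$ have the folding property, and let $x,y\in X$.*

*(i) Suppose that $d_Z(x)=s>0$ and $d_Z(y)=\mu s$, where $0<\mu<1$. Put $z^j:=x_{\mu^js}$ for even $j\ge0$ and $z^j:=y_{\mu^js}$ for odd $j$. Then $d(z^j,z^{j+1})\le d(x,y)$ for all $j$.*

*(ii) If $0\le r\le\min\{d_Z(x),d_Z(y)\}$, then $d(x_r,y_r)\le d(x,y)$.*

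*Proof.* (i) We have $z^0=x$ and $z^1=y$, and (4) gives $d(z^{j+2},z^{j+1})\le d(z^j,z^{j+1})$.

(ii) Assume that $t:=d_Z(y)\le d_Z(x)$. By (4), $d(x_t,y)\le d(x,y)$, which is the case $r=t$. For $0<r<t$, apply (i) to $x_t$ and $y_{\mu t}$, with $\mu:=(r/t)^{1/(2k)}$ and $j=2k$. This gives
$$d(x_r,y_{\mu r})\le d(x,y)+(1-\mu)t.$$
Let $k\to\infty$. The case $r=0$ follows by continuity. ∎

## 4 The Valiant Projector in Geodesic Spaces

We begin with the direct implication. It extends [6, Proposition 4.2] to all CAT(0) spaces and all profiles.

**Proposition 4.1.** *Let $Z$ be an admissible set in a CAT(0) space, and put $s:=d_Z(x)$, $t:=d_Z(y)$. For $0\le r\le s$ and $0\le r'\le t$,*
$$d(x_r,y_{r'})^2-(r-r')^2\le d(x,y)^2-(s-t)^2.\tag{5}$$
*In particular, $T_\varphi$ is NE for every profile $\varphi$.*

*Proof.* Let $p,q\in Z$ be the nearest points to $x,y$. The function $g(r):=d(x_r,y)^2-(r-t)^2$ is convex by Definition 2.3. Inequalities (1) and (2), with $x_r$ in place of $x$, give
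$$d(p,y)^2+r^2\le d(x_r,y)^2+2rt.$$
This says that $g(r)\ge g(0)$, so $g$ is nondecreasing. We have proved (5) for $r'=t$. Applying this case once more, to the pair $y,x_r$, proves it in general. Finally, take $r=\varphi(s)$ and $r'=\varphi(t)$. ∎

The rest of this section prepares the converse. We show in turn that folding spaces are stable under blow-up, are uniquely geodesic, and are infinitesimally Euclidean.

**Lemma 4.1.** *If $X$ is a folding space, then so is every ultralimit of spaces $(X,d/h_n,o^n)$, with the limits of segments as its segments.*

*Proof.* Take $Z=\{p\}$, and let $s:=d(p,x)\ge t:=d(p,y)$. By Lemma 3.2(ii),
$$d(\sigma_\lambda(p,x),\sigma_\lambda(p,y))\le\lambda(s-t)+d(x_{\lambda t},y_{\lambda t})\le2d(x,y).$$
Since $\sigma_\lambda(p,x)=\sigma_{1-\lambda}(x,p)$, the same bound holds in the first variable. Hence $\sigma_\lambda$ is well defined termwise on the ultralimit. The last identity and the identity
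$$\sigma_\lambda(\sigma_a(p,x),\sigma_b(p,x))=\sigma_{(1-\lambda)a+\lambda b}(p,x)$$
pass to the limit, so we obtain a space with segments. Property (4) is invariant under rescaling. It passes to the limit when $r<d(p,x)$ and $r\,d(p,x)>d(p,y)^2$, and its remaining nontrivial cases follow by continuity in $r$. ∎

**Lemma 4.2.** *In a folding space, suppose that $z\in[p,o]$, $q\ne z$ and*
$$d(p,q)+d(q,z)+d(z,o)=d(p,o).$$
*Then $z\in[q,o]$.*

*Proof.* Put $D:=d(q,z)>0$ and $L:=d(z,o)$, so that $d(q,o)=D+L$. We may assume $L>0$. Let $\alpha,\gamma:[0,L]\to X$ be the geodesics that start at $o$ and follow $[o,p]$ and $[o,q]$, respectively. Then $\alpha(L)=z$. For both $w=\alpha(u)$ and $w=\gamma(u)$ we have
$$d(p,w)=d(p,o)-u,\qquad d(q,w)=d(q,o)-u.\tag{6}$$
Indeed, the lower bounds follow from $d(o,w)=u$. The two nontrivial upper bounds follow by going from $p$ to $\gamma(u)$ through $q$, and from $q$ to $\alpha(u)$ through $z$. All the distances in (6) are at least $D$.

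Fix an integer $n>D/L$ and define
$$h_k:=\frac{D}{n+k},\qquad u_0:=0,\qquad u_{k+1}:=u_k+h_k.$$
Since $\sum h_k=\infty$, there is a largest $K\ge1$ with $u_K\le L$. For $k\le K$ put $w^k:=\alpha(u_k)$ if $k$ is even and $w^k:=\gamma(u_k)$ if $k$ is odd.

Suppose that $k+2\le K$. Let $e:=p$ for even $k$ and $e:=q$ for odd $k$, and put $t:=d(e,w^{k+1})\ge D$. Then $w^{k+2}\in[e,w^k]$. By (6) and the relation $h_k-h_{k+1}=h_kh_{k+1}/D$,
$$d(e,w^k)\,d(e,w^{k+2})=(t+h_k)(t-h_{k+1})=t^2+h_kh_{k+1}\left(\frac tD-1\right)\ge t^2.$$
The folding property of $\{e\}$ gives $d(w^{k+2},w^{k+1})\le d(w^k,w^{k+1})$.

It follows that $d(w^{K-1},w^K)\le d(w^0,w^1)=D/n$. Since $L-u_K<D/n$ and $L-u_{K-1}<2D/n$, we get $d(\alpha(L),\gamma(L))\le4D/n$. Letting $n\to\infty$ yields $z=\gamma(L)$. ∎

**Proposition 4.2.** *A folding space is uniquely geodesic.*

*Proof.* Let $c:[0,\ell]\to X$ be any geodesic. Take $Z:=\{c(0)\}$ and put $\Sigma(s,r):=c(s)_r$ for $0\le r\le s\le\ell$. Fix $a\in\,]0,\ell[$. We claim that
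$$\eta(h):=\sup_{a\le s\le\ell}d\big(\Sigma(s,s-3h),\Sigma(s-h,s-3h)\big)=o(h)\quad\text{as }h\downarrow0.\tag{7}$$

Otherwise there are $\varepsilon>0$, $h_n\downarrow0$ and $s_n\in[a,\ell]$ for which the distance in (7) is at least $\varepsilon h_n$. Apply Lemma 3.2(i) to $c(s_n)$ and $c(s_n-h_n)$, and call the first six resulting points $z^{0,n},\dots,z^{5,n}$. They satisfy
$$d(z^{j,n},z^{j+1,n})\le h_n,\qquad d_Z(z^{j,n})=s_n(1-h_n/s_n)^j=s_n-jh_n+O(h_n^2).$$
In the ultralimit of $(X,d/h_n,c(s_n))$ they therefore define points $z^0,\dots,z^5$ with
$$d(z^i,z^j)=|i-j|,\qquad z^2\in[z^0,z^4],\qquad z^3\in[z^1,z^5].$$

This ultralimit is a folding space by Lemma 4.1. Apply Lemma 4.2 there, first with $(p,q,z,o)=(z^0,z^1,z^2,z^4)$ and then with $(p,q,z,o)=(z^5,z^4,z^3,z^1)$. We find that both $z^2$ and $z^3$ lie on $[z^1,z^4]$. Hence $z^3$ is the midpoint of $[z^2,z^4]$. But that midpoint is represented by $\Sigma(s_n,s_n-3h_n)$, while $z^3$ is represented by $\Sigma(s_n-h_n,s_n-3h_n)$. Their distance is at least $\varepsilon$, and this contradiction proves (7).

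Now let $r<a$ and $h:=(\ell-a)/n$, with $n$ so large that $r\le a-3h$. By Lemma 3.2(ii), $d(\Sigma(s,r),\Sigma(s-h,r))\le\eta(h)$ for $s\in[a,\ell]$. Consequently
$$d(\Sigma(\ell,r),\Sigma(a,r))\le n\,\eta(h)\to0\quad\text{as }n\to\infty.$$
Letting $r\uparrow a$ gives $\Sigma(\ell,a)=c(a)$. As $a$ was arbitrary, $c$ parametrizes $[c(0),c(\ell)]$. ∎

The next proposition establishes what Lytchak and Wenger [16] call property (ET), here for Lipschitz maps.

**Proposition 4.3.** *Let $N$ be a metric differential of a Lipschitz map $\Sigma$ from an open subset of $\mathbb R^2$ into a folding space. Then $N^2$ is a quadratic form.*

*Proof.* A seminorm on $\mathbb R^2$ that is not a norm is the absolute value of a linear functional. So assume that $N$ is a norm and that (3) holds at $z$. The map $v\mapsto(\Sigma(z+v/n))_n$ embeds $(\mathbb R^2,N)$ isometrically in the ultralimit of $(X,nd,\Sigma(z))$. By Lemma 4.1 and Proposition 4.2, this ultralimit is a uniquely geodesic folding space. Thus linear segments are mapped to segments, and $(\mathbb R^2,N)$ with its linear segments is a folding space.

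Let $v$ be a unit vector at which $N$ is differentiable, with differential $\xi$, and let $\xi(y)>0$. Apply (4) with $Z=\{Rv\}$ and $x=0$, where $R$ is large. We have
$$d_Z(x)=R,\qquad d_Z(y)=R-\xi(y)+o(1)\quad\text{as }R\to\infty.$$
For $r:=d_Z(y)^2/R<R$, the point $x_r=(R-r)v$ tends to $2\xi(y)v$. Hence
$$N(y-2\xi(y)v)\le N(y).$$
Replacing $y$ by $-y$ shows that this holds for all $y$. Since $\xi(v)=1$, the map $y\mapsto y-2\xi(y)v$ is an involution, and so it is an isometry.

The conclusion is now classical. There are infinitely many such directions $v$, so the compact group of linear isometries of $N$ is infinite. This group preserves an inner product, and an infinite closed subgroup of $O(2)$ contains all rotations. Thus $N$ is Euclidean. ∎

To pass from this infinitesimal information to curvature we use a ruled surface, in the tradition of Alexandrov. We shall need the condition
$$d_{[p,x]}(\sigma_\lambda(p,y))\le\lambda\,d_{[p,x]}(y)\qquad(p,x,y\in X,\ 0\le\lambda\le1).\tag{8}$$

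**Proposition 4.4.** *Let $X$ be a folding space, let $Z$ have the folding property, and let $c:[a,b]\to X$ be a geodesic with $\rho:=d_Z\circ c>0$.*

*(i) The function $\rho$ is convex.*

*(ii) If $Z=\{p\}$ and (8) holds, then $\rho(s)^2-s^2$ is convex.*

*Proof.* We treat both assertions together, putting $\kappa:=0$ for (i) and $\kappa:=1$ for (ii). Let $\Sigma(s,r):=c(s)_r$ for $0\le r\le\rho(s)$. By Lemma 3.2(ii),
$$d(\Sigma(s,r),\Sigma(s',r'))\le|s-s'|+|r-r'|.\tag{9}$$
Let $\Omega$ be the set of points of $\{a<s<b,\ 0<r<\rho(s)\}$ at which $\Sigma$ has a metric differential $N$. It has full measure by Theorem 2.1. At each of its points $N(0,v)=|v|$. Also $N(u,v)\ge|v|$, because $d_Z(\Sigma(s,r))=r$. Proposition 4.3 therefore gives
$$N(u,v)^2=J(s,r)^2u^2+v^2,\qquad J(s,r):=\lim_{h\to0}\frac{d(\Sigma(s+h,r),\Sigma(s,r))}{|h|}.\tag{10}$$

In Steps 1 and 2 we fix $s$ such that $\rho'(s)$ exists and $(s,r)\in\Omega$ for almost every $r\in\,]0,\rho(s)[$. Almost every $s$ has these properties. We consider only values of $r$ with $(s,r)\in\Omega$.

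**Step 1.** We show that
$$J(s,r)^2+\left(\frac{r\rho'(s)}{\rho(s)}\right)^2\le1.\tag{11}$$
If $\rho'(s)=0$, this follows from (9). Otherwise let $h\to0$ from the side on which $\mu:=\rho(s+h)/\rho(s)<1$. For even $j$, the numbers $\mu^j\rho(s)$ decrease from $\rho(s)$ to zero in steps of at most $2|h|$. Choose an even $j$ with $|\mu^j\rho(s)-r|\le2|h|$. Lemma 3.2(i) gives
$$d\big(\Sigma(s,\mu^j\rho(s)),\,\Sigma(s+h,\mu^j\rho(s+h))\big)\le|h|.$$
Both arguments of $\Sigma$ are within $O(|h|)$ of $(s,r)$, and their difference is $h\,(1,r\rho'(s)/\rho(s))+o(h)$. Now (3) and (10) yield (11).

**Step 2.** We show that $J(s,r)/r^\kappa$ is nondecreasing in $r$. For $\kappa=0$ this follows from Lemma 3.2(ii). For $\kappa=1$, put $S:=[p,c(s)]$. A point $\Sigma(s,r')$ of $S$ nearest to $\Sigma(s+h,r)$ satisfies
$$|r'-r|\le d_S(\Sigma(s+h,r))\le|h|.$$
Hence (3) and (10) give $d_S(\Sigma(s+h,r))=J(s,r)|h|+o(h)$. By (8), $d_S(\Sigma(s+h,r))/r$ is nondecreasing in $r$, and the claim follows.

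Combining this monotonicity with (11) at levels that increase to $\rho(s)$, we obtain
$$J(s,r)^2\le\left(\frac r{\rho(s)}\right)^{2\kappa}\big(1-\rho'(s)^2\big).\tag{12}$$

**Step 3.** We use the fact that $c$ minimizes length. Let $\psi\ge0$ be Lipschitz on $[a,b]$ with $\psi(a)=\psi(b)=0$. Put $f:=\rho-\delta\psi$, where $\delta>0$ is so small that $f>0$. By Fubini's theorem, for almost every small $\varepsilon>0$ we have $(s,f(s)-\varepsilon)\in\Omega$ for almost every $s$. The Lipschitz curve $s\mapsto\Sigma(s,f(s)-\varepsilon)$ then has speed $(J^2+f'^2)^{1/2}$ almost everywhere. Its endpoints are at distance $\varepsilon$ from $c(a)$ and $c(b)$, so its length is at least $b-a-2\varepsilon$. Using (12) and letting $\varepsilon\downarrow0$, we get
$$b-a\le\int_a^b\sqrt W\,ds,\qquad W:=\left(1-\frac{\delta\psi}\rho\right)^{2\kappa}(1-\rho'^2)+(\rho'-\delta\psi')^2.$$
Since $\sqrt W\le(1+W)/2$, it follows that $\int_a^b(W-1)\,ds\ge0$. Divide by $2\delta$ and let $\delta\downarrow0$ to obtain
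$$-\int_a^b\rho'\psi'\,ds\ge\kappa\int_a^b\frac{1-\rho'^2}{\rho}\,\psi\,ds.\tag{13}$$

For $\kappa=0$ this says that $\rho''\ge0$ in the sense of distributions, which proves (i). For $\kappa=1$, replace $\psi$ by $\rho\psi$ in (13). The result is $-\int\rho\rho'\psi'\ge\int\psi$, that is, $(\rho^2)''\ge2$. This proves (ii). ∎

## 5 The Characterization and Its Consequences

We can now prove the main result.

**Theorem 5.1.** *For a space with segments $X$, the following are equivalent.*

*(i) $X$ is CAT(0).*

*(ii) $T_\varphi$ is NE for every admissible set $Z$ and every profile $\varphi$.*

*(iii) The valiant projector onto $Z_{[\beta]}$ is QNE for every segment $Z$, every $\beta>0$ and every $\tau\in\,]0,1[$.*

*(iv) The geometric intrepid projector onto $Z_{[\beta]}$ is QNE for every segment $Z$ and every $\beta>0$.*

*(v) Busemann's inequality holds, and (iii) holds for one-point sets $Z$.*

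*Proof.* By Propositions 2.1 and 4.1, (i) implies all the other statements. Clearly (ii) implies (iii).

Assume (iii) or (iv). By Lemma 3.1, every segment $Z$ has the folding property, and in particular $X$ is a folding space. For any geodesic $c$, Proposition 4.4(i) shows that $d_Z\circ c$ is convex on each interval on which it is positive. A nonnegative continuous function with this property is convex. Taking $Z=[p,x]$ and letting $c$ parametrize $[p,y]$ gives (8).

Assume (v). Again $X$ is a folding space. If $w\in[p,x]$ is nearest to $y$, then $\sigma_\lambda(p,w)\in[p,x]$, and Busemann's inequality gives (8).

In each case Proposition 4.4(ii) shows that $d(p,c(s))^2-s^2$ is convex whenever the geodesic $c$ misses $p$. If $c$ passes through $p$, this function is affine. Hence $X$ is CAT(0). ∎

**Remark 5.1.** The theorem also covers geodesic spaces in which no segments have been chosen, provided that quasi-nonexpansivity is required for every choice of geodesics. Indeed, the proof of Lemma 3.2(ii), with $Z=\{p\}$ and $x=y$, then shows that any two geodesics from $p$ to $x$ coincide.

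Our first application is a nonlinear Kakutani–Phelps theorem. For a geodesic segment $K$ of $X\times\mathbb R$, consider the inequality
$$d(\bar u,\bar v)\le d(u,v)\quad\text{for all points }\bar u,\bar v\text{ of }K\text{ nearest to }u,v,\text{ respectively}.\tag{14}$$

**Theorem 5.2.** *For a geodesic space $X$, the following are equivalent.*

*(i) $X$ is CAT(0).*

*(ii) Inequality (14) holds for all $K$ and all $u,v\in X\times\mathbb R$.*

*(iii) $X$ is Busemann convex, and (14) holds for all $K$, all $u\in X\times\mathbb R$ and all $v\in K$.*

The last condition in (iii) amounts to symmetry of Birkhoff orthogonality [3] in $X\times\mathbb R$; see [13, Lemma 14]. The device of tilting a segment in the direction of $\mathbb R$, used below, appears in [13, Proposition 13].

*Proof.* By Proposition 2.1, (i) implies (ii) and (iii). We first show that each of (ii) and (iii) implies the following statement.

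> (Q) $X$ is uniquely geodesic, and $g(t):=d_Z(c(t))^2+(at+b)^2$ is quasiconvex for every segment $Z$, every geodesic $c$, and all real $a\ne0$ and $b$.

Under (iii) this holds because $d_Z\circ c$ is convex and nonnegative. Under (ii) we use an elementary fact: a continuous function that is not quasiconvex has two local minimizers when restricted to a suitable compact subinterval.

**Step 1: (ii) implies (Q).** Taking $u=v$ in (14) shows that nearest points on geodesic segments are unique. Moreover, a local minimizer $w$ of $d(u,\cdot)$ on $K$ is the nearest point. To see this, suppose that some point of $K$ is strictly closer to $u$, and move from $w$ toward it. By uniqueness on short subsegments, the distance initially exceeds $d(u,w)$. It returns to this value at a first point $w'$. The subsegment from $w$ to $w'$ then has two nearest points, which is impossible.

Consequently $d(u,\cdot)$ is quasiconvex along geodesics. Identify $X$ with $X\times\{0\}$, and let $m,m'$ be points with the same parameter on two geodesics from $x$ to $y$. By quasiconvexity and the triangle inequality, $d(x,\cdot)$ and $d(y,\cdot)$ are constant on a geodesic from $m$ to $m'$. Uniqueness of nearest points gives $m=m'$. So $X$ is uniquely geodesic.

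Now let $t_1,t_2$ be local minimizers of the restriction of $g$ to a compact interval $I$. Put $k(t):=(c(t),at+b)$, so that $K:=k(I)$ is a geodesic segment. Let $q_i\in Z$ be nearest to $c(t_i)$. Then $d((q_i,0),k(t))^2\ge g(t)$, with equality at $t_i$. Hence $k(t_i)$ is a local minimizer of the distance from $(q_i,0)$ on $K$, and so it is the nearest point. Applying (14) to $K$ and then to $Z\times\{0\}$ gives
$$\sqrt{1+a^2}\,|t_1-t_2|\le d(q_1,q_2)\le|t_1-t_2|.$$
Thus $t_1=t_2$, and (Q) follows.

**Step 2: every segment $Z$ has the folding property.** Here we use only (Q) and (14) with $v\in K$. Fix $x,y\in X$, and put $s:=d_Z(x)$, $t:=d_Z(y)$ and $f(r):=d(x_r,y)^2$. The function $f$ is Lipschitz. Let $r\in\,]0,s[$ be a point at which it is differentiable, and let $h>0$. Define $b$ by
$$r^2+h^2-2hb=t^2.$$
Let $\Phi$ be the distance to $Z\times\{b\}$, and let $K$ be the segment from $\bar u:=(x_r,h)$ to $v:=(y,0)$. The choice of $b$ gives $\Phi(\bar u)=\Phi(v)$. Hence $\Phi\le\Phi(\bar u)$ on $K$. This follows from (Q) if $x_r\ne y$, and is immediate if $x_r=y$.

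For small $\varepsilon>0$ put $u:=(x_{(1+\varepsilon)r},\,h+\varepsilon(h-b))$. Then
$$\Phi(u)-\Phi(\bar u)=\varepsilon\Phi(\bar u)=d(u,\bar u).$$
Since $\Phi$ is 1-Lipschitz, $\bar u$ is a point of $K$ nearest to $u$. By (14),
$$f(r)+h^2\le f((1+\varepsilon)r)+(h+\varepsilon(h-b))^2.$$
Differentiating at $\varepsilon=0$ gives $rf'(r)\ge-2h(h-b)=r^2-t^2-h^2$. Let $h\downarrow0$. We conclude that $f'(r)\ge r-t^2/r$ almost everywhere.

If now $0<r\le s$ and $rs\ge t^2$, then integration yields, with $\theta:=\log(s/r)$,
$$f(s)-f(r)\ge\frac{s^2-r^2}{2}-rs\log\frac sr=rs(\sinh\theta-\theta)\ge0.$$
This is (4) for $r>0$, and the case $r=0$ follows by continuity.

For $s>\beta$, the valiant profile satisfies $s\varphi(s)\ge\beta^2$. So (4) implies statement (iii) of Theorem 5.1, and $X$ is CAT(0). ∎

The second application is routine once (5) is known. It extends the convergence of the valiant projection method to complete CAT(0) spaces, with weak convergence understood as in [1, Chapter 3].

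**Corollary 5.1.** *Let $Z_1,\dots,Z_m$ be nonempty closed convex subsets of a complete CAT(0) space. Suppose that the enlargements $C_i:=(Z_i)_{[\beta_i]}$, with $\beta_i>0$, have a common point. Let $x^{k+1}:=V_{C_{i_k}}(x^k)$, where $(i_k)$ is cyclic and the parameters satisfy $\inf_k\tau_k>0$. Then $(x^k)$ converges weakly to a point of $\bigcap_iC_i$.*

*Proof.* Let $y\in\bigcap_iC_i$, and consider a step with $s:=d_{Z_{i_k}}(x^k)>\beta:=\beta_{i_k}$. The new distance $r$ to $Z_{i_k}$ satisfies $r\ge\beta^2/s$ and $\tau_k(s-\beta)\le s-r\le2(s-\beta)$. By (5),
$$d(x^k,y)^2-d(x^{k+1},y)^2\ge(s-r)(s+r-2\beta)\ge\tau_k\frac{(s-\beta)^3}{s}.$$
The other steps do not move the iterate. Thus the sequence is Fejér monotone and bounded, and both $d_{C_{i_k}}(x^k)$ and $d(x^k,x^{k+1})$ tend to zero. By cyclicity, $d_{C_i}(x^k)\to0$ for every $i$. Continuous convex functions are weakly lower semicontinuous, so all weak cluster points lie in $\bigcap_iC_i$. Together with Fejér monotonicity, this implies weak convergence [1, Section 3.2]. ∎

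Two examples show that statement (iii) of Theorem 5.1 needs both the segments and the values of $\tau$ near 1.

**Example 5.1 (Balls do not suffice).** Let $X$ be a cap of radius less than $\pi/4$ on the unit sphere $S^2$. It is uniquely geodesic and is not CAT(0). Take $Z=\{p\}$. In polar coordinates about $p$, a valiant projector stretches lengths radially by $|\varphi'(s)|\le1$ and tangentially by $\sin\varphi(s)/\sin s\le1$. Hence it is NE.

**Example 5.2 (No range $\tau\le\tau_0<1$ suffices).** Fix $\tau_0\in\,]1/2,1[$ and put $\theta:=2\tau_0-1$. We use Radon's construction [17]. Let $\chi\not\equiv0$ be a smooth $\pi$-periodic function supported in $]0,\pi/2[\,+\pi\mathbb Z$, and let
$$q_0(x):=\tfrac12|x|^2\big(1+\varepsilon\chi(\arg x)\big).$$
Put $q:=q_0$ in the first and third quadrants and $q:=q_0^*\circ R$ in the other two. Here $q_0^*$ is the Legendre transform and $R$ is the rotation by $\pi/2$. For small $\varepsilon>0$, both formulas equal $|x|^2/2$ near the axes, and $q=\frac12\|\cdot\|^2$ for a smooth non-Euclidean norm. The Hessian of $q$ tends uniformly to the identity as $\varepsilon\to0$. We may therefore assume that its eigenvalues lie in an interval $[m,M]$ with $\theta^2M\le m$.

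Birkhoff orthogonality is symmetric for this norm. That is, if $e\ne0$ is tangent to the unit circle at $n$, then $u\mapsto q(e+un)$ is minimal at $u=0$. Hence
$$q(e+\lambda un)\le q(e+un)\qquad(u\in\mathbb R,\ -\theta\le\lambda\le1),\tag{15}$$
by convexity for $\lambda\ge0$, and by Taylor's formula and $\theta^2M\le m$ for $\lambda<0$.

Let $Z$ be a segment, with metric projection $P_Z$, and let $\tau\le\tau_0$. The valiant projector is continuous and piecewise smooth. At a point $x\notin C$ of smoothness, put $s:=d_Z(x)$ and $n:=(x-P_Zx)/s$. The derivative multiplies $n$ by $\varphi'(s)$ and $e$ by a number $\nu$. Here $\nu=\varphi(s)/s$ if $P_Zx$ is an endpoint of $Z$, and $\nu=1$ otherwise. In both cases
$$0<\nu\le1,\qquad-\theta\le1-2\tau\le\varphi'(s)/\nu\le1.$$
By (15), the derivative has norm at most one, so $V_C$ is NE. For a general closed convex set $Z$ and two points $x,y$, replace $Z$ by $[P_Zx,P_Zy]$. Thus all valiant projectors with $\tau\le\tau_0$ are NE, although the plane is not CAT(0).

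## 6 Conclusions

The table summarizes which properties of projectors force a geodesic space $X$ to be CAT(0). Each of them holds in every CAT(0) space.

| Property | Forces CAT(0)? |
|---|---|
| Metric projections in $X$ are NE | No (Radon planes) |
| Valiant projectors with $\tau\le\tau_0<1$ are NE | No (Example 5.2) |
| Valiant projectors onto balls are NE | No (Example 5.1) |
| Valiant projectors onto balls are QNE, and Busemann's inequality holds | Yes (Theorem 5.1) |
| Valiant, or geometric intrepid, projectors onto enlarged segments are QNE | Yes (Theorem 5.1) |
| Metric projections onto segments of $X\times\mathbb R$ are NE | Yes (Theorem 5.2) |

Enlargements thus provide nonexpansive over-relaxed projections in every CAT(0) space, with no need to extend geodesics, and the full valiant family is Fejér monotone in no other geodesic space. We have not determined which spaces have nonexpansive valiant projectors for one fixed value of $\tau$.
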